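# Dimension-Free Conditioning of Residualized Interactions in Sparse Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonparametric spike-and-slab lasso represents each pairwise interaction by a tensor product basis from which the two parent main effects have been regressed out. We ask whether this local step makes the whole design well conditioned when the covariates are dependent. In general it does not, even if the main effects are well conditioned under every conditional law. Under a Gaussian copula it does. We prove that the variance of any pairwise model is at least $\lambda_{\min}^2$ times the total variance of its residualized interactions, where $\lambda_{\min}$ is the smallest eigenvalue of the latent correlation matrix. This constant is sharp. For interactions of any fixed order, we obtain two-sided bounds that depend on the extreme eigenvalues but not on the number of covariates. The pairwise bounds extend to splines with arbitrary knots and give the sparse eigenvalue condition for the residualized design matrices. Finally, we show that for a fixed number of terms of moderate dimension, the minimax threshold for selecting interactions is of order $\sigma^2\log p/(n\lambda_{\min}^2)$.

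## 1 Introduction

### 1.1 Regression with Nonparametric Interactions

Many regression problems call for nonlinear effects of pairs of covariates, as in the model

$$
y_i=\mu+\sum_{j=1}^p f_j(X_{ij})+\sum_{k<l}f_{kl}(X_{ik},X_{il})+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2). \tag{1.1}
$$

Bai, Moran, Antonelli, Chen and Boland [1, Section 5.2] fit (1.1) with their nonparametric spike-and-slab lasso (NPSSL). Each main effect receives a basis matrix $\widetilde X_j$. Each interaction receives a matrix $\widetilde X_{kl}$, formed by regressing a tensor product basis on $\widetilde X_k$ and $\widetilde X_l$ and keeping the residuals. The purpose of this step is identifiability, and they apply it to strongly correlated pollutant measurements.

The theory in [1] treats grouped linear regression and main effects. It rests on a sparse eigenvalue condition, their (A4) and (B4). In its two-sided form, the condition asks that

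$$
n\nu_1\le\lambda_{\min}(\widetilde X_\xi^T\widetilde X_\xi)\le\lambda_{\max}(\widetilde X_\xi^T\widetilde X_\xi)\le n\nu_2 \tag{1.2}
$$

for every small collection $\xi$ of groups.

Residualization makes $\widetilde X_{kl}$ orthogonal to only two of the roughly $p^2/2$ other groups. *Is that enough to give (1.2), with constants that do not deteriorate as covariates, groups and knots are added?*

### 1.2 Functional ANOVA with Dependent Covariates

For independent covariates, the components of (1.1) are orthogonal [12]. Stone [16], Huang [13] and Chastaing, Gamboa and Prieur [4] showed that the residualized decomposition remains stable when the joint density is bounded below relative to a product density. This excludes every Gaussian copula with a nonzero correlation, and the constants typically deteriorate exponentially with the dimension. Il Idrissi et al. [14] assume instead that a matrix of angles between subspaces is positive definite. That assumption already fails for three normal variables with common correlation $1/2$. High-dimensional analyses of (1.1), such as [2, 18], impose conditions directly on the interaction terms.

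More is known about main effects; see [6] for recent work. The result closest to ours is due to Guo and Zhang [9]. For a Gaussian copula whose latent correlation matrix has spectrum in $[a,b]$, they proved that

$$
a\sum_j\operatorname{Var}f_j\le\operatorname{Var}\Big(\sum_jf_j\Big)\le b\sum_j\operatorname{Var}f_j. \tag{1.3}
$$

Bilinear interactions of normal covariates can be handled by Kronecker products; see Hao and Zhang [10]. For polynomials of degree $N$, however, that argument gives the constants $a^N$ and $b^N$, so it says nothing about general functions.

We show that the relevant exponent is the order of the interaction, whatever the degree. Specifically:

1. We find the sharp analogue of the lower bound in (1.3) for pairwise interactions. Its constant is $a^2$.
2. We prove two-sided, dimension-free bounds for interactions of every order.
3. We extend the pairwise bounds to splines with arbitrary knots, and we verify (1.2) for the matrices of [1].
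4. We show that the factor $a^2$ is also the statistical cost of collinearity when selecting interactions.

Section 2 defines the decomposition and gives two obstructions. Section 3 contains the main inequalities, Section 4 treats spline designs, and Section 5 treats selection. The proofs are in Appendix A.

### 1.3 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm under the covariate law, and $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for their sample versions. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm. For $S\subseteq\{1,\dots,p\}$, we put $X_S=(X_j)_{j\in S}$ and $\partial_S=\prod_{j\in S}\partial_j$. The order $\preceq$ is the positive semidefinite order.

## 2 Residualized Interactions

**Definition 1.** Let $H_S$ be the space of square integrable functions of $X_S$, and let

$$
H_S^0=\{f\in H_S:\ \mathbb E[f\mid X_T]=0\text{ for every }T\subsetneq S\}.
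$$

A *decomposition of order $q$* is a sum $f=\sum_{|S|\le q}f_S$ with $f_S\in H_S^0$.

Thus $f_\emptyset$ is a constant, $f_j$ is a centered main effect, and $f_{kl}$ is a bivariate function from which both main effects have been regressed out.

One might hope to deduce bounds for interactions from (1.3) by conditioning on some of the covariates. No general argument of this kind is possible.

**Proposition 1.** *There are three covariates, each uniform on $[0,1]$, with the following properties. Given any subset of them, including the empty one, additive functions of the others satisfy (1.3) with $a=1/2$ and $b=2$. Nevertheless, $f_{12}+f_{13}+f_{23}=0$ for some nonzero $f_{kl}\in H^0_{\{k,l\}}$.*

The example consists of three noisy readings of a common phase. It is a version of the cohomological obstruction that appears at the threshold $1/2$ in Garland's method [7].

One might also hope to skip the regression and simply center each factor of the tensor product. This fails for every correlated Gaussian pair.

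**Proposition 2.** *Let $(Z_1,Z_2)$ be standard bivariate normal with correlation $0<|\rho|<1$. There are centered step functions $g_t(Z_1)$ and $h(Z_2)$, each with one knot, such that $\|g_t-g_th\|/\|g_t\|\to0$ as $t\to\infty$.*

## 3 Conditioning under Gaussian Copulas

From now on we work under two assumptions.

- **(C1)** $X_j=\phi_j(Z_j)$ for strictly increasing $\phi_j$, where $Z\sim\mathcal N_p(0,\Sigma)$ and $\Sigma=(\rho_{kl})$ is a correlation matrix.
- **(C2)** The eigenvalues of $\Sigma$ lie in $[a,b]$, where $0<a\le1\le b$.

Under (C1), functions of $X_S$ are the same as functions of $Z_S$, so we work with $Z$. Assumption (C2) requires neither sparsity of $\Sigma$ nor weak correlations. No smoothness is assumed of the components.

### 3.1 Pairwise Interactions

**Theorem 1 (pairwise interactions).** *Under (C1)–(C2), every decomposition of order two satisfies*

$$
\operatorname{Var}f\ \ge\ a^2\sum_{k<l}\|f_{kl}\|^2. \tag{3.1}
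$$

*Moreover, with $\gamma=\max_j\sum_{l\ne j}\rho_{jl}^2/(1-\rho_{jl}^2)$,*

$$
\sum_j\|f_j\|^2\le\Big(\frac1{\sqrt a}+\frac{\sqrt{2\gamma}}a\Big)^2\operatorname{Var}f. \tag{3.2}
$$

**Remark 1.** The constant in (3.1) is attained for every $a$. Let $(Z_1,Z_2)$ and $(Z_3,Z_4)$ be independent pairs, each with correlation $1-a$. Then $(Z_1-Z_2)(Z_3-Z_4)$ has variance $4a^2$ and consists of four residualized interactions of norm one.

**Remark 2.** The dependence on $\gamma$ in (3.2) is also necessary. Take $p=2m+1$ and a one-factor model, $\rho_{kl}=\ell_k\ell_l$ for $k\ne l$, with $\ell_1=1/2$. Let $(\ell_j,c_j)=(1/2,1)$ for $m$ of the other indices and $(1/4,-2)$ for the rest. Then $\lambda_{\min}(\Sigma)\ge3/4$ and $\gamma\asymp m$. The function $f=Z_1\sum_{j>1}c_jZ_j$ has variance $9m/2$, while

$$
f_1=\sum_{j>1}\frac{c_j\rho_{1j}}{1+\rho_{1j}^2}\,(Z_1^2-1)=-\frac{12m}{1105}(Z_1^2-1).
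$$

Hence $\|f_1\|^2/\operatorname{Var}f\asymp\gamma$. A pervasive factor can therefore make the main effects ill conditioned while the interactions remain stable. By (1.3), this cannot happen in a purely additive model.

### 3.2 Interactions of Higher Order

**Theorem 2 (all orders).** *Under (C1)–(C2), every decomposition of order $q\ge1$ satisfies*

$$
\|f\|^2\ge\Big(\frac a{1+a}\Big)^q\sum_{|S|=q}\|f_S\|^2, \tag{3.3}
$$

$$
\Big\|\sum_{|S|=q}f_S\Big\|^2\le\Big(\frac{4qb^2}{a^2}\Big)^q\sum_{|S|=q}\|f_S\|^2. \tag{3.4}
$$

*Consequently, there are constants $c,C>0$, depending only on $(a,b,q)$, such that*

$$
c\sum_{|S|\le q}\|f_S\|^2\le\|f\|^2\le C\sum_{|S|\le q}\|f_S\|^2. \tag{3.5}
$$

Using $q$ independent pairs in Remark 1 shows that the constant in (3.3) cannot exceed $a^q$. It is therefore asymptotically exact as $a\to0$. Note that (3.5) does not require sparsity.

**Corollary 1.** *Under (C1)–(C2), every $f\in H_S$ has a unique decomposition $f=\sum_{T\subseteq S}f_T$ with $f_T\in H_T^0$. If $\widehat f$ and $f_0$ are any sums of square integrable functions of at most two covariates, their components satisfy*

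$$
\sum_{k<l}\|\widehat f_{kl}-f_{0,kl}\|^2\le a^{-2}\|\widehat f-f_0\|^2.
$$

Thus any $L^2$ rate for the regression surface, whether for an estimator or a posterior, carries over to its interactions. No heredity assumption is needed.

## 4 Spline Designs

The NPSSL regresses out finitely many basis functions, not all of $H_k+H_l$. Its interaction groups are therefore not subspaces of $H^0_{\{k,l\}}$, and a further argument is needed.

Fix $r\ge1$. Let $\mathcal A_j$ be the space of splines of order $r$ in $Z_j$, spanned by $1,z,\dots,z^{r-1}$ and the functions $(z-t)_+^{r-1}$, where $t$ ranges over an arbitrary finite set of knots. This describes normal covariates, or covariates mapped to normal scores through known margins. The case $r=4$ gives cubic splines. The case $r=1$ gives the dummy coding of ordinal covariates obtained by thresholding $Z$.

Put $\mathcal A_{kl}=\mathcal A_k\otimes\mathcal A_l$. Let $\mathcal A^0_\emptyset$ be the constants and $\mathcal A_j^0$ the centered elements of $\mathcal A_j$. Let $\mathcal A_{kl}^0$ be the orthogonal complement of $\mathcal A_k+\mathcal A_l$ in $\mathcal A_{kl}$.

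**Theorem 3 (arbitrary knots).** *Under (C1)–(C2), there are $c,C>0$, depending only on $(a,b,r)$, such that for all $g_S\in\mathcal A_S^0$,*

$$
c\sum_{|S|\le2}\|g_S\|^2\le\Big\|\sum_{|S|\le2}g_S\Big\|^2\le C\sum_{|S|\le2}\|g_S\|^2.
$$

By Proposition 2, centering the factors would not give such uniformity over knots.

Now take $n\ge2$ independent copies of $Z$, with $p\ge2$. Let the columns of $\widetilde X_j$ span the sample-centered evaluations of $\mathcal A_j$. Let the columns of $\widetilde X_{kl}$ span the residuals of $\mathcal A_{kl}$ after regression on an intercept, $\widetilde X_k$ and $\widetilde X_l$. As in [1], normalize each group so that $\widetilde X_S^T\widetilde X_S=nI$.

The knots of $Z_k$ and $Z_l$ divide the plane into rectangles. Let $\pi_*$ be the smallest probability of such a rectangle, over all pairs.

**Theorem 4 (sparse eigenvalues).** *Assume (C1), and assume (C2) for the principal submatrices of $\Sigma$ of size at most $2\bar s$. There are $C_*,\nu_1,\nu_2>0$, depending only on $(a,b,r)$, such that if*

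$$
n\pi_*\ge C_*\,\bar s^{\,2}\log^{4r-3}(np), \tag{4.1}
$$

*then, with probability at least $1-1/n$, condition (1.2) holds for every collection $\xi$ of at most $\bar s$ main effects and interactions.*

**Remark 3.** For $d$ equally spaced knots on a fixed interval, $\pi_*\asymp d^{-2}$. Building the tensor products from only some of the main effect basis functions, as [1] allows, shrinks the column spaces and so preserves (1.2).

## 5 Interaction Selection

For a nonempty collection $\xi$ of singletons and pairs, write $\mathcal V_\xi=\sum_{S\in\xi}\mathcal A_S$. Let $d=\max_j\dim\mathcal A_j$. Let $\mathcal F(s,\tau)$ consist of those $f_0\in\bigcup_{|\xi|\le s}\mathcal V_\xi$ whose nonzero interactions, in the sense of Definition 1, all have norm at least $\tau$.

We observe $n$ independent copies of $(Z,y)$, where $y=f_0(Z)+\varepsilon$ and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $Z$. The goal is to recover the set of pairs with $f_{0,kl}\ne0$.

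**Theorem 5 (selection threshold).** *Let $r\ge2$ and $s\ge3$.*

*(i) There is a selector, using $s$ and $\sigma$ but not $\Sigma$, with the following property. Suppose that $\lambda_{\min}(\Sigma)\ge a$, that (4.1) holds with $\bar s=2s$ and $b=4s$, and that*

$$
\tau^2\ge\frac{500\,\sigma^2s(d^2+\log p)}{na^2}.
$$

*Then, for every $f_0\in\mathcal F(s,\tau)$, it is correct with probability at least $1-1/n-1/p$.*

*(ii) For all sufficiently large $p$ and every $a\in(0,1]$, there is a $\Sigma$ with $\lambda_{\min}(\Sigma)=a$ for which the following holds. If*

$$
\tau^2\le\frac{\sigma^2\log p}{8na^2},
$$

*then every selector errs with probability at least $1/2$ at some $f_0\in\mathcal F(s,\tau)$.*

For fixed $s$ and $d^2=O(\log p)$, the two thresholds agree up to a factor that does not depend on $a$. The selector in (i) uses exhaustive search and serves only to identify the minimax threshold.

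## 6 Discussion

We have shown that, under a Gaussian copula with bounded spectrum, regressing each interaction on its own parents controls the entire design. Propositions 1 and 2 show that neither the residualization nor the distributional assumption can simply be dropped.

Several questions remain open. We do not know whether the constant in (3.3) can be raised to $a^q$ for $q\ge3$, or whether the factor $q^q$ in (3.4) can be removed. Theorem 4 assumes known margins, and we do not claim that the factor $\bar s^{\,2}$ in (4.1) is optimal. That theorem verifies the sparse eigenvalue hypothesis of [1]; it is not by itself a contraction theorem for the NPSSL posterior.

## Appendix A: Proofs of Main Results

### A.1 Preliminary Lemmas

Write $Z_j=v_j^TG$ with $G\sim\mathcal N_p(0,I)$, and let $P_T$ be the orthogonal projection onto $\operatorname{span}\{v_j:j\in T\}$. We use the Wiener chaos decomposition [11, Chapters 2–4]. The space $L^2$ is an orthogonal sum of spaces of polynomials, indexed by $N\ge0$. The $N$th space is isometric to the symmetric tensors in $(\mathbb R^p)^{\otimes N}$, and $\mathbb E[\,\cdot\mid Z_T]$ acts on it as $P_T^{\otimes N}$.

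Two consequences will be used. First, the chaos projections preserve $H_S^0$, so polynomials are dense in $H_S^0$. Second, centered $h_k\in H_k$ and $h_l\in H_l$ satisfy Gebelein's inequality $|\langle h_k,h_l\rangle|\le|\rho_{kl}|\|h_k\|\|h_l\|$ [8].

For a nondegenerate Gaussian law with mean $m$ and precision matrix $\Omega$, define on polynomials

$$
\delta_iu=(\Omega(z-m))_i\,u-\partial_iu,\qquad \delta_T=\prod_{i\in T}\delta_i.
$$

Integration by parts shows that $\delta_i$ is the adjoint of $\partial_i$. The $\delta_i$ commute, and

$$
\partial_i\delta_j-\delta_j\partial_i=\Omega_{ij}. \tag{A.1}
$$

The first lemma is a form of Wick's formula, or of the Newman–Shapiro identity [15]. Here $\operatorname{per}$ denotes the permanent, which equals one for an empty matrix.

**Lemma 1.** *For every polynomial $u$,*

$$
\|\delta_Tu\|^2=\sum_{i=0}^{|T|}\ \sum_{\substack{A,B\subseteq T\\|A|=|B|=i}}\operatorname{per}(\Omega_{AB})\,\langle\partial_{T\setminus A}u,\partial_{T\setminus B}u\rangle,
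$$

*and each inner sum is nonnegative.*

*Proof.* In $\langle u,\partial_T\delta_Tu\rangle$, move every derivative to the right using (A.1). The resulting terms are indexed by partial matchings between the derivatives and the $\delta$'s. Summing over the matchings of $A$ with $B$ gives the permanent.

The same computation gives $\operatorname{per}(\Omega_{AB})=\langle\delta_A1,\delta_B1\rangle$. Each inner sum is therefore the trace of a product of two Gram matrices. ∎

**Lemma 2.** *Let $f_S\in H_S^0$ be a polynomial, and define $\delta_i$ from the law of $Z_S$. Then $f_S=\delta_Su$ for a polynomial $u$ in $Z_S$, and $\|\partial_Tu\|\le\|f_S\|$ for all $T\subseteq S$. If $|S|\le2$, then also*

$$
\sum_{T\subseteq S}a^{|T|}\|\partial_Tu\|^2\le\|f_S\|^2. \tag{A.2}
$$

*Proof.* For large $N$, regard $\partial_S$ as a map from polynomials in $z_S$ of degree at most $N$ to those of degree at most $N-|S|$. Its adjoint is $\delta_S$. Its kernel is spanned by the monomials that omit a variable, and $f_S$ is orthogonal to these. Hence $f_S$ lies in the range of $\delta_S$.

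Since $Z_i$ has unit variance, $\Omega_{ii}\ge1$. Thus

$$
\|\delta_iw\|^2=\Omega_{ii}\|w\|^2+\|\partial_iw\|^2\ge\|w\|^2.
$$

Together with Lemma 1, this gives $\|\delta_Su\|\ge\|\delta_Tu\|\ge\|\partial_Tu\|$. The displayed identity also proves (A.2) for $|S|=1$.

For $S=\{1,2\}$, Lemma 1 reads

$$
\begin{aligned}
\|f_S\|^2={}&\|\partial_1\partial_2u\|^2+(\Omega_{11}\Omega_{22}+\Omega_{12}^2)\|u\|^2\\
&+\Omega_{11}\|\partial_2u\|^2+2\Omega_{12}\langle\partial_1u,\partial_2u\rangle+\Omega_{22}\|\partial_1u\|^2.
\end{aligned}
$$

The coefficient of $\|u\|^2$ is at least one. Also,

$$
\lambda_{\min}(\Omega)=(1+|\rho_{12}|)^{-1}\ge1-|\rho_{12}|\ge a,
$$

so the second line is at least $a(\|\partial_1u\|^2+\|\partial_2u\|^2)$. As $a\le1$, (A.2) follows. ∎

For disjoint sets $A$ and $B$, define the symmetric matrix

$$
\Delta_A(B)=\sum_{T\subseteq A}(-1)^{|A\setminus T|}P_{B\cup T}.
$$

Note that $\Delta_\emptyset(B)=P_B$, while $P_B\Delta_A(B)=0$ for $A\ne\emptyset$.

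**Lemma 3.** *Let $\eta=a^2/(4b^2)$. For every $B$,*

$$
\sum_{A\subseteq B^c}\eta^{|A|}\Delta_A(B)^2\preceq I.
$$

*Proof.* Let $V$ have columns $(I-P_B)v_j$, $j\notin B$. The matrix $V^TV$ is a Schur complement of $\Sigma$, so its spectrum lies in $[a,b]$. Put $E=I-V^TV/b$, so that $\|E\|\le1-a/b$. For $T\subseteq B^c$, let $D_T$ be the coordinate projection onto $T$. Expanding $(V^TV)_{TT}^{-1}$ in a Neumann series gives

$$
P_{B\cup T}-P_B=b^{-1}\sum_{\ell\ge0}V(D_TE)^\ell D_TV^T. \tag{A.3}
$$

Any family of vectors $y=(y_T)_{T\subseteq B^c}$ can be written uniquely as $y_T=\sum_{A\subseteq T}\widehat y_A$. Define

$$
\|y\|_\eta^2=\sum_A\eta^{|A|}\|\widehat y_A\|^2.
$$

Multiplying every $y_T$ by a fixed matrix increases this norm by at most the norm of that matrix.

Now consider the family $(D_Ty_T)$. The $j$th coordinate of its coefficient at $A$ is

$$
1\{j\in A\}\,(\widehat y_{A,j}+\widehat y_{A\setminus\{j\},j}).
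$$

Since $\eta(\alpha+\beta)^2\le(1+\eta)(\eta\alpha^2+\beta^2)$, this family has norm at most $\sqrt{1+\eta}\,\|y\|_\eta$. If $y_T$ does not depend on $T$, its norm is exactly $\sqrt\eta\,\|y\|_\eta$.

Apply these bounds to (A.3), acting on a vector $x$. We have $\|V\|\le\sqrt b$ and $\|V^Tx\|\le\sqrt b\,\|(I-P_B)x\|$. Also, $(1-a/b)\sqrt{1+\eta}\le1-a/(2b)=1-\sqrt\eta$. Therefore

$$
\Big(\sum_{A\ne\emptyset}\eta^{|A|}\|\Delta_A(B)x\|^2\Big)^{1/2}\le\sqrt\eta\sum_{\ell\ge0}(1-\sqrt\eta)^\ell\,\|(I-P_B)x\|=\|(I-P_B)x\|.
$$

Squaring and adding $\|P_Bx\|^2$ completes the proof. ∎

**Lemma 4.** *Let $g\in\mathcal A^0_{12}$, $\rho=\rho_{12}$ and $\omega=(1-\rho^2)^{-1}$. Then $g=f+h_1+h_2$, where $f\in H^0_{\{1,2\}}$, $h_i\in H_i^0$, and*

$$
\|f\|^2\le\|g\|^2\le(4\omega^r-3)\|f\|^2,\qquad \|h_1\|^2+\|h_2\|^2\le4ra^{-r-1}\rho^2\|f\|^2.
$$

*Proof.* By Gebelein's inequality, $H_1+H_2$ is closed, so the decomposition exists.

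Let $\mathcal D\subset H_1$ be the orthogonal complement of the polynomials of degree less than $r$. By its Hermite expansion, a polynomial $h\in\mathcal D$ has the form $h=(z_1-\partial_1)^ru$ for a unique polynomial $u(z_1)$. Define $Jh=\delta_1^ru$, where $\delta_1$ belongs to the *bivariate* law. For polynomials $w(Z_1)$ we have $\langle Jh,w\rangle=\langle u,w^{(r)}\rangle=\langle h,w\rangle$. Hence $\mathbb E[Jh\mid Z_1]=h$. By (A.1),

$$
\|Jh\|^2=\sum_{i=0}^r\binom ri^2i!\,\omega^i\,\|u^{(r-i)}\|^2,
$$

and $\|h\|^2$ is the same sum with $\omega$ replaced by one. So $J$ extends continuously to $\mathcal D$, and

$$
\|Jh-h\|^2\le(\omega^r-1)\|h\|^2. \tag{A.4}
$$

Let $\varphi$ be the bivariate density. For polynomial $h$ we have $(Jh)\varphi=(-\partial_1)^r(u\varphi)$. Let $w(Z_2)$ have polynomial growth. Integrating by parts in $z_1$ gives $\langle Jh,Z_1^iw\rangle=0$ for $i<r$, and

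$$
\begin{aligned}
\langle Jh,(Z_1-t)_+^{r-1}w\rangle&=(r-1)!\,u(t)\int w(z_2)\varphi(t,z_2)\,dz_2\\
&=\langle h,(Z_1-t)_+^{r-1}\rangle\ \mathbb E[w(Z_2)\mid Z_1=t].
\end{aligned}
$$

The second equality follows from the first with $w=1$. The outer expressions are continuous in $h$, so they agree on all of $\mathcal D$. Consequently, if $h\perp\mathcal A_1$, then $Jh\perp\mathcal A_{12}+H_2$.

Take $h$ to be the part of $h_1$ orthogonal to $\mathcal A_1$. Then

$$
0=\langle Jh,g-h_2\rangle=\langle Jh-h,f\rangle+\|h\|^2.
$$

By (A.4), $\operatorname{dist}(h_1,\mathcal A_1)\le\sqrt{\omega^r-1}\,\|f\|$, and the same holds for $h_2$. Since $h_1+h_2=g-f$ is orthogonal to $\mathcal A_1+\mathcal A_2$,

$$
\|h_1+h_2\|=\operatorname{dist}(h_1+h_2,\mathcal A_1+\mathcal A_2)\le2\sqrt{\omega^r-1}\,\|f\|.
$$

Pythagoras' theorem gives the first claim. For the second, use

$$
\|h_1+h_2\|^2\ge a(\|h_1\|^2+\|h_2\|^2),\qquad \omega^r-1\le r\rho^2\omega^r\le r\rho^2a^{-r}.\qquad∎
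$$

### A.2 Proofs for Section 2

*Proof of Proposition 1.* Let $U$ be uniform on $[0,1]$ and let $e_1,e_2,e_3$ be uniform on $(-1/4,1/4)$, all independent. Put $X_j=U+e_j\bmod1$. Each $X_j$ is uniform and independent of $(e_1,e_2,e_3)$.

The difference $e_k-e_l$ is the representative of $X_k-X_l\bmod 1$ in $(-1/2,1/2)$. It is centered and independent of each of $X_k$ and $X_l$, so it belongs to $H^0_{\{k,l\}}$. The differences $e_1-e_2$, $e_2-e_3$ and $e_3-e_1$ sum to zero.

It remains to check (1.3). Without conditioning, distinct Fourier frequencies are orthogonal. At frequency $m\ne0$, the Gram matrix of the three covariates has unit diagonal and off-diagonal entries

$$
\{\sin(\pi m/2)/(\pi m/2)\}^2\in[0,4/\pi^2].
$$

Its eigenvalues lie in $[1/2,2]$.

Given $X_1$, functions of $X_2$ and $X_3$ have the form $g(e_2-e_1)$ and $h(e_3-e_1)$. Their covariance equals that of $\mathbb E[g\mid e_1]$ and $\mathbb E[h\mid e_1]$. As in [5], the projections $\mathbb E[g\mid e_1]$ and $\mathbb E[g\mid e_2]$ are independent and have equal variance, so each has variance at most $\operatorname{Var}(g)/2$. The correlation of $g$ and $h$ is therefore at most $1/2$ in absolute value. The other cases follow by symmetry or are trivial. ∎

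*Proof of Proposition 2.* Put $\alpha_t=\mathbb P(Z_1>t)$, $g_t=1\{Z_1>t\}-\alpha_t$ and $h=\operatorname{sign}(\rho Z_2)$. Then $\|g_t\|^2=\alpha_t(1-\alpha_t)$, whereas

$$
\|g_t-g_th\|^2\le4\,\mathbb P(Z_1>t,\ \rho Z_2<0)+4\alpha_t^2=o(\alpha_t).\qquad∎
$$

### A.3 Proofs for Section 3

By density, we may assume in Theorems 1 and 2 that all components are polynomials.

*Proof of Theorem 1.*

**Part I: Orthogonal test functions.** We work with a general order $q$. For nonempty $S$, let $u_S$ be the polynomial from Lemma 2. Write $Z=W+\sqrt a\,G'$, where $W\sim\mathcal N_p(0,\Sigma-aI)$ and $G'\sim\mathcal N_p(0,I)$ are independent. Given $W$, the law of $Z$ is $\mathcal N_p(W,aI)$, and its adjoint operators are

$$
\widetilde\delta_i=(z_i-W_i)/a-\partial_i.
$$

Define $F_S=\widetilde\delta_Su_S$. Conditioning on $W$ gives $\langle F_S,g\rangle=\langle u_S,\partial_Sg\rangle$ for every polynomial $g$ in $(Z,W)$, where derivatives act on $Z$ only.

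For fixed $W$, the function $F_S$ depends only on $Z_S$. Hence $F_S$ and $F_{S'}$ are orthogonal whenever $S\ne S'$ have the same size. Lemma 1 with $\Omega=I/a$, averaged over $W$, gives

$$
\|F_S\|^2=\sum_{T\subseteq S}a^{-|S\setminus T|}\|\partial_Tu_S\|^2. \tag{A.5}
$$

If $|S|=q$, then $\partial_S$ annihilates every component of $f$ except $f_S$. Thus

$$
\langle F_S,f\rangle=\langle u_S,\partial_Sf_S\rangle=\|f_S\|^2,
$$

and the Cauchy–Schwarz inequality yields

$$
\sum_{|S|=q}\|f_S\|^2\le\|f\|\Big(\sum_{|S|=q}\|F_S\|^2\Big)^{1/2}. \tag{A.6}
$$

For $|S|\le2$, (A.2) and (A.5) give $\|F_S\|^2\le a^{-|S|}\|f_S\|^2$. Applying (A.6) with $q=2$ to $f-f_\emptyset$ proves (3.1).

**Part II: Main effects.** Let $q=2$ and $f_\emptyset=0$. We have

$$
\langle F_j,f\rangle=\|f_j\|^2+\sum_{l\ne j}\langle u_j,\partial_jf_{jl}\rangle.
$$

Fix $l$, write $\rho=\rho_{jl}$, and let $\delta_j$ belong to the law of $(Z_j,Z_l)$. Since $f_j=Z_ju_j-u_j'$,

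$$
\delta_ju_j-f_j=-\frac{\rho(Z_l-\rho Z_j)}{1-\rho^2}\,u_j.
$$

Here $Z_l-\rho Z_j$ is independent of $Z_j$, $\|u_j\|\le\|f_j\|$, and $f_j\perp f_{jl}$. Therefore

$$
|\langle u_j,\partial_jf_{jl}\rangle|=|\langle\delta_ju_j-f_j,f_{jl}\rangle|\le\frac{|\rho|}{\sqrt{1-\rho^2}}\,\|f_j\|\|f_{jl}\|.
$$

Put $M_i^2=\sum_{|S|=i}\|f_S\|^2$. Summing over $j$ and applying Cauchy–Schwarz gives

$$
M_1^2\le a^{-1/2}M_1\|f\|+\sqrt{2\gamma}\,M_1M_2.
$$

Since $M_2\le\|f\|/a$, this proves (3.2). ∎

*Proof of Theorem 2.*

**Part I: Lower bound.** Lemma 2 and (A.5) give $\|F_S\|^2\le(1+1/a)^q\|f_S\|^2$ for $|S|=q$. Now (3.3) follows from (A.6).

**Part II: Upper bound.** Define $L_Sg=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\mathbb E[g\mid Z_T]$. We claim that

$$
\sum_{|S|=q}\|L_Sg\|^2\le(q/\eta)^q\|g\|^2\qquad\text{for all }g\in L^2. \tag{A.7}
$$

Each $L_S$ preserves every chaos and annihilates constants. We may therefore take $g\in(\mathbb R^p)^{\otimes N}$ with $N\ge1$.

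For a sequence $\mathbf A=(A_1,\dots,A_N)$ of disjoint, possibly empty sets, put $B_0=\emptyset$ and $B_i=A_1\cup\dots\cup A_i$. Define

$$
K_{\mathbf A}=\bigotimes_{i=1}^N\Delta_{A_i}(B_{i-1}).
$$

Whenever $B\subseteq T$, Möbius inversion gives $P_T=\sum_{A\subseteq T\setminus B}\Delta_A(B)$. Apply this to the factors of $P_T^{\otimes N}$ from left to right, using $B=B_{i-1}$ in the $i$th factor. We obtain $P_T^{\otimes N}=\sum_{\mathbf A:B_N\subseteq T}K_{\mathbf A}$, and hence

$$
L_S=\sum_{\mathbf A:\,B_N=S}K_{\mathbf A}.
$$

Classify the sequences in this sum by their ordered list of nonempty sets. There are at most $q^q$ classes, whatever the value of $N$.

Consider two distinct sequences in one class, and the first index $i$ at which they differ. They have the same $B_{i-1}$, and exactly one of them has $A_i=\emptyset$. Their $i$th factors then have orthogonal ranges, and so do the two operators. Using orthogonality within classes and Cauchy–Schwarz across classes,

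$$
\|L_Sg\|^2\le q^q\sum_{\mathbf A:\,B_N=S}\|K_{\mathbf A}g\|^2.
$$

On the other hand, applying Lemma 3 to the sums over $A_N,A_{N-1},\dots,A_1$ in turn gives

$$
\sum_{\mathbf A}\eta^{|B_N|}K_{\mathbf A}^2\preceq I.
$$

The last two displays prove (A.7).

Now take $g=\sum_{|S|=q}f_S$. Since $f_S\perp H_T$ for $T\subsetneq S$, we have $\|g\|^2=\sum_{|S|=q}\langle f_S,L_Sg\rangle$. Cauchy–Schwarz and (A.7) give (3.4).

**Part III: Combining the orders.** The upper bound in (3.5) follows from (3.4) and the triangle inequality. By (3.3) and (3.4), both $\sum_{|S|=q}\|f_S\|^2$ and $\|\sum_{|S|<q}f_S\|^2$ are at most a constant, depending only on $(a,b,q)$, times $\|f\|^2$. The lower bound follows by induction on $q$. ∎

*Proof of Corollary 1.* By induction on $|S|$, we have $\sum_{T\subsetneq S}H_T=\sum_{T\subsetneq S}H_T^0$. This space is closed by (3.5), and $H_S^0$ is its orthogonal complement in $H_S$. This gives existence, and (3.5) gives uniqueness. The last claim is (3.1) applied to $\widehat f-f_0$. ∎

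### A.4 Proofs for Section 4

In this subsection, $c$ and $C$ denote positive constants depending only on $(a,b,r)$.

*Proof of Theorem 3.* By Lemma 4, write $g_{kl}=f_{kl}+h_{kl}(Z_k)+h_{lk}(Z_l)$. The components of $\sum_Sg_S$ in the sense of Definition 1 are $g_\emptyset$, the $f_{kl}$, and

$$
f_j=g_j+m_j,\qquad m_j=\sum_{l\ne j}h_{jl}.
$$

We have $\sum_l\rho_{jl}^2=(\Sigma^2)_{jj}\le b$. Lemma 4 and Cauchy–Schwarz therefore give

$$
\sum_j\|m_j\|^2\le8rba^{-r-1}\sum_{k<l}\|f_{kl}\|^2.
$$

Also, $\|f_{kl}\|\le\|g_{kl}\|\le C\|f_{kl}\|$. Hence $\sum_S\|g_S\|^2$ and $\sum_S\|f_S\|^2$ agree up to constant factors, and (3.5) completes the proof. ∎

*Proof of Theorem 4.*

**Part I: Comparing sample and population norms.** We use two published inequalities.

- Under a log-concave probability law, a polynomial $\psi$ of degree at most $D$ satisfies $\|\psi\|_{L^m}\le(C_0m)^D\|\psi\|_{L^2}$ for $m\ge2$, where $C_0$ is absolute [3].
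- Consider $n$ i.i.d. positive semidefinite $D\times D$ matrices of norm at most $R$, whose mean has extreme eigenvalues $\mu_-\le\mu_+$. For $0<x\le1$, their average has spectrum in $[(1-x)\mu_-,(1+x)\mu_+]$, except with probability at most $2D\exp\{-nx^2\mu_-/(3R)\}$ [17].

On a knot rectangle $Q$ for the pair $(k,l)$, the conditional law of $(Z_k,Z_l)$ is log-concave. Let $\psi_{Q,1},\dots,\psi_{Q,r^2}$ be an orthonormal basis, under this law, of the polynomials of degree less than $r$ in each variable. On $Q$, define

$$
\kappa_{kl}=\mathbb P(Q)^{-1}\sum_i\psi_{Q,i}^2,
$$

and put $\kappa=\max_{k<l}\kappa_{kl}$. Every $g\in\mathcal A_{kl}$ satisfies $g^2\le\kappa\|g\|^2$ almost everywhere.

If $|\xi|=t\le\bar s$, an element of $\mathcal V_\xi$ involves at most $2t$ covariates and has at most $4t$ components in the spaces $\mathcal A_S^0$. Theorem 3, applied to those covariates, gives

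$$
g^2\le Ct\kappa\|g\|^2,\qquad g\in\mathcal V_\xi. \tag{A.8}
$$

Let $m=\lceil8\log(np)\rceil$. The polynomial moment bound gives $\|\kappa_{kl}\|_{L^m}\le M/e$, where $M=Cm^{4r-4}/\pi_*$. Therefore

$$
\mathbb P(\kappa>M)\le M^{-1}\mathbb E[\kappa1\{\kappa>M\}]\le p^2e^{-m}\le(np)^{-6}.
$$

Set $\epsilon=C_1\sqrt{M\log(np)/n}$ with $C_1$ large. Once $C_1$ is fixed, (4.1) makes $\bar s\epsilon$ as small as we wish, provided $C_*$ is large enough. It also gives $M\le n$ and $\dim\mathcal V_\xi\le tr^2/\pi_*\le n$.

Let $\Psi$ be the vector of an orthonormal basis of $\mathcal V_\xi$. By (A.8), the matrix $\Psi\Psi^T1\{\kappa\le M\}$ has norm at most $CtM$. Its mean is within $CtM(np)^{-6}\le t\epsilon/4$ of the identity. The matrix inequality with $x=t\epsilon/2$ fails with probability at most

$$
2n\exp\{-cC_1^2\,t\log(np)\}.
$$

There are at most $p^{2t}$ collections of size $t$, and the truncation affects some observation with probability at most $n(np)^{-6}$. Thus, with probability at least $1-1/n$,

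$$
\big|\|g\|_n^2-\|g\|^2\big|\le|\xi|\,\epsilon\,\|g\|^2\qquad\text{for all }|\xi|\le\bar s\text{ and }g\in\mathcal V_\xi. \tag{A.9}
$$

**Part II: Sample residualization.** Work on the event (A.9). Every vector $\widetilde X_S\beta_S$ is the sample residual $\widetilde g_S$ of some $g_S\in\mathcal A_S^0$, and $\|\beta_S\|=\|\widetilde g_S\|_n$.

Let $h$ belong to the space being regressed out. This space consists of the constants if $|S|=1$, and is $\mathcal A_k+\mathcal A_l$ if $S=\{k,l\}$. Polarizing (A.9) with $\xi=\{S\}$ gives $|\langle g_S,h\rangle_n|\le\epsilon\|g_S\|\|h\|$. It follows that

$$
\|\widetilde g_S-g_S\|_n\le2\epsilon\|g_S\|.
$$

Hence $\|g_S\|/2\le\|\beta_S\|\le2\|g_S\|$, and

$$
\Big\|\sum_{S\in\xi}(\widetilde g_S-g_S)\Big\|_n\le2\epsilon\sqrt{\bar s}\,\Big(\sum_{S\in\xi}\|g_S\|^2\Big)^{1/2}.
$$

By (A.9) and Theorem 3, $\|\sum_{S\in\xi}g_S\|_n^2$ lies between constant multiples of $\sum_{S\in\xi}\|g_S\|^2$. Since $\epsilon\sqrt{\bar s}$ is small, (1.2) follows. ∎

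### A.5 Proofs for Section 5

*Proof of Theorem 5.*

**Part I: Upper bound.** Let $\widehat f$ be a least squares fit over $\mathcal M=\bigcup_{|\xi|\le s}\mathcal V_\xi$. Comparing its residual sum of squares with that of $f_0$ gives

$$
n\|\widehat f-f_0\|_n^2\le4\max_{|\xi|\le2s}\|\Pi_\xi\varepsilon\|^2,
$$

where $\Pi_\xi$ projects onto the sample evaluations of $\mathcal V_\xi$. There are at most $p^{4s}$ such projections, each of rank at most $2sd^2$. Use the bound $\mathbb P(\chi_D^2>2D+3x)\le e^{-x}$ with $x=5s\log p$. With probability at least $1-1/p$,

$$
\|\widehat f-f_0\|_n^2\le\epsilon_n^2:=60\,\sigma^2s(d^2+\log p)/n.
$$

Select $\{k,l\}$ if every $f\in\mathcal M$ with $\|f-\widehat f\|_n\le\epsilon_n$ has $f_{kl}\ne0$. By Lemma 4, $f_{kl}=0$ exactly when the $(k,l)$ term of $f$ lies in $\mathcal A_k+\mathcal A_l$. The rule therefore does not involve $\Sigma$.

If $f_{0,kl}=0$, then $f_0$ itself prevents selection. Suppose instead that $\|f_{0,kl}\|\ge\tau$, and let $f\in\mathcal M$ have $f_{kl}=0$. Theorem 1 gives $\|f-f_0\|\ge a\tau$. A correlation matrix of size at most $4s$ has eigenvalues at most $4s$, so (A.9) holds with $\bar s=2s$, except with probability $1/n$. On that event,

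$$
\|f-f_0\|_n\ge a\tau/\sqrt2>2\epsilon_n.
$$

Thus $\|f-\widehat f\|_n>\epsilon_n$, and the pair is selected.

**Part II: Lower bound.** Let $m=\lfloor p/2\rfloor$. Take two independent blocks $(U_1,\dots,U_m)$ and $(V_1,\dots,V_m)$ of standard normal covariates, each with common correlation $1-a$. Add an independent covariate if $p$ is odd. Then $\lambda_{\min}(\Sigma)=a$.

For $j=2,\dots,m$, put

$$
f^{(j)}=\tau(U_jV_j-U_1V_j-U_jV_1),\qquad f^*=-\tau U_1V_1.
$$

Each $f^{(j)}$ consists of three residualized interactions of norm $\tau$, so it belongs to $\mathcal F(s,\tau)$. These functions have distinct sets of interacting pairs. Moreover,

$$
\|f^{(j)}-f^*\|^2=\tau^2\|(U_1-U_j)(V_1-V_j)\|^2=4a^2\tau^2.
$$

The Kullback–Leibler divergence of the law of the data under $f^{(j)}$ from that under $f^*$ is therefore $2na^2\tau^2/\sigma^2\le\frac14\log p$. By Fano's inequality, the average probability of correct selection is at most

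$$
\frac{\frac14\log p+\log2}{\log(m-1)},
$$

which is at most $1/2$ for large $p$. ∎
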